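# Overlap Graph Clustering with Unequal Edge Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*— Overlapping communities can be recovered through their pure nodes, the nodes that lie in a single community. Ray, Ghaderi, Sanghavi and Shakkottai find these nodes by their low degrees, and in dense graphs they can manage with $O(\log n)$ of them. Their edge probability is $p$ for pairs that share a community and $q$ for all other pairs. We ask how many pure nodes are needed when the probabilities are only known to be at least $p$ and at most $q$. For disjoint communities this change is known to be harmless. With overlaps it is not. In dense graphs whose communities differ pairwise by $\beta\ge n^{1/2+\epsilon}$ nodes and have $\gamma\ge\log^3 n$ pure nodes each, we recover all communities exactly in time $n^{O(1+r^*)}$, where $r^*=\log(n/\beta)/\log\gamma$. Thus any fixed power of $n$ is enough for polynomial time. Conversely, already for three communities, polynomial tests need degree $\Omega((r^*)^2)$ and small subgraph counts need treewidth $\Omega(r^*)$. We also give a polynomial-time guarantee down to logarithmic degrees. Both algorithms come from a reduction that turns a certificate for the randomness of a matrix into a recovery algorithm.**

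## I. Introduction

Community detection starts from the premise that two nodes with a common community are more likely to be adjacent than two nodes without one. Most analyses assume much more, namely that the memberships of two nodes determine their edge probability. In a real network some ties are far more likely than others, for reasons unrelated to the communities being sought.

For disjoint communities the extra assumption can be dropped. The convex program of Chen, Sanghavi and Xu [2] keeps its guarantee when the probabilities are arbitrary, subject to being at least $p$ inside communities and at most $q$ elsewhere.

For overlapping communities, Ray et al. [1] combine such a program with degree thresholding. A *pure node*, which belongs to one community only, has a smaller degree than the other members of that community. Pure nodes can therefore be collected from the bottom of the degree sequence, and communities can be removed one after another. In dense graphs with a few well separated communities, $O(\log n)$ pure nodes suffice [1, Remark 2]. With unequal probabilities, however, the degrees may say nothing about purity. This leads to our question: *how many pure nodes are needed if $p$ and $q$ are only bounds?*

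Our approach is to clean the neighborhoods before comparing their sizes. We read the adjacency matrix one entry at a time, and before reading each entry we predict whether the two nodes share a community. The predictions are recorded in two auxiliary matrices, in which every wrong prediction leaves a bias. We can choose the predictions so that both matrices pass any given efficient test of randomness. If the test certifies that no small submatrix is biased, then every new batch of pure nodes halves the error of the best available estimate of their community. Successive removal is then applied to the predicted neighborhoods.

**Contributions:** Let $\gamma$ be the least number of pure nodes in a community, and let $\beta$ be the least size of the difference of two communities.

- We reduce exact recovery to certifying that a random matrix has no biased submatrix of certain shapes (Theorem 1). The memberships are worst-case. There is no further restriction on the number of communities, or on how many of them contain a node.
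- With a spectral certificate we obtain a polynomial-time algorithm for dense and sparse graphs (Theorem 2). If $q/p$ is bounded away from $1$, then $\gamma\ge C\sqrt{n\log n/p}$ suffices, whatever the overlaps.
- For dense graphs with $\beta\ge n^{1/2+\epsilon}$, we show that $n^c$ pure nodes suffice in time $n^{O(1/c)}$, for every $c>0$ (Theorem 3).
- We prove a corresponding lower bound for low-degree polynomials and subgraph counts (Theorem 4). It is evidence that the logarithmic guarantee of [1] has no polynomial-time analogue in this model.

**Related work:** Most guarantees for overlapping communities use a parametric form for the probabilities. Examples are block models on the membership patterns [3], additive models [4], and mixed membership models [5], [6]. A footnote of [1] allows an increasing function of the number of shared communities. Arora et al. [7] allow node-dependent affinities, and their general algorithm takes quasi-polynomial time. Göbel, Ruff and Schiller [8] tolerate a monotone adversary when $p=1$ and the memberships are independent and random.

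The closest work in technique is that of Buhai, Kothari and Steurer [9]. They turn sum-of-squares certificates for unbalanced bicliques into an algorithm for semirandom planted cliques of size $n^{1/2+\epsilon}$. The certificate behind Theorem 3 is a variant of theirs, but our reduction is different.

That a forecaster can pass a known test on every data sequence is an idea from [10], [11]. Our prediction rule resembles those for specialist experts [12], and calibration on a family of sets is studied in [13]. Relaxations and refutation algorithms have been converted into predictors in [14]–[16]. Our lower bound uses moment matching, as in the hardness of learning with Massart noise [17]. Semirandom noise is used to conceal a planted community in [18].

**Basic notations and definitions:** The graph has node set $V=[n]$, adjacency matrix $A$, and communities $V_1,\dots,V_K$ with $K\ge2$. We write $C_i=\{k:i\in V_k\}$, which may be empty, and $U_k=\{i:C_i=\{k\}\}$. The number of neighbors of $j$ in $U$ is $d_U(j)$, and $\triangle$ denotes symmetric difference. Throughout,
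$$\theta=\frac{p+q}{2},\quad \delta=\frac{p-q}{2},\quad \rho=6\sqrt{np\log n},\quad \eta=\frac{\beta}{25},\quad \mu=\frac{\eta\delta}{2p}.$$
For a $0/1$ matrix $B$ we put $B(I,T)=\sum_{i\in I,\,j\in T}(B_{ij}-\theta)$, and we omit braces around singletons. A *coin* is a fresh Bernoulli$(\theta)$ variable.

**Organization:** Section II gives the algorithm and Section III states the guarantees. Section IV constructs the hard instance. All proofs are in Section V, and Section VI concludes.

## II. Algorithm Description

The algorithm is given $p,q,\beta$ and a deterministic subroutine $Cert$ that accepts or rejects $0/1$ matrices. It does not need to know $K$.

### A. Overlapping Community Detection

In the **first step** we split the nodes at random into $P_1,P_2,Q$. For each $i\in P:=P_1\cup P_2$ we compute a predicted neighborhood $N_i\subseteq Q$. In the **second step** we remove communities from $P_2$ successively, as in [1], with $|N_i|$ in the role of the degree. In the **third step** the pure nodes of $P_2$ classify the whole graph. Define
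$$Vote(U)=U\cup\{j\notin U: d_U(j)\ge\theta|U|\}.$$

**Algorithm 1** $Recover$

1. Put each node in $P_1$, $P_2$ or $Q$, independently and uniformly.
2. Compute $(N_i)_{i\in P}$ by Algorithm 2.
3. Let $R_0=\{i\in P_2:|N_i|>\eta\}$. For $i\in R_0$, let $D(i)=\{u\in R_0:|N_u\setminus N_i|\le2\eta\}$.
4. Set $R\leftarrow R_0$ and $k\leftarrow0$. While $R\neq\emptyset$:
   - choose $i\in R$ with the smallest $|N_i|$;
   - set $k\leftarrow k+1$, $H_k\leftarrow Vote(D(i))\cap P_2$, and $R\leftarrow R\setminus H_k$.
5. For each $k$, output $\widehat V_k=Vote\big(H_k\setminus\bigcup_{l\ne k}H_l\big)$.

### B. Predicting the neighborhoods

We fill two $P\times Q$ matrices $X$ and $Y$ row by row, taking the rows of $P_1$ first. When row $i$ starts, let
$$\mathcal L_i=\{Q\}\cup\{N_u: u\text{ precedes }i\}.$$
Row $i$ of a matrix $B$ is *balanced* if $|B(i,S)|\le\rho$ for all $S\in\mathcal L_i$.

A *random completion* of a partly filled matrix $B$ puts a coin in each empty entry. Let $c(B)$ be the probability that $Cert$ rejects a random completion. Let $e_i(B)$ be the probability that row $i$ of a random completion is not balanced, and put $F_i=c+e_i$. At entry $(i,j)$, write $B^0$ and $B^1$ for $B$ with that entry set to $0$ and $1$, and define
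$$a=F_i(X^1)-F_i(X^0),\qquad b=F_i(Y^0)-F_i(Y^1).$$

**Algorithm 2** $Predict$

Start with $X,Y$ unfilled and all $N_i$ empty. For each $i\in P$, and then each $j\in Q$:

1. Compute estimates $\hat a,\hat b$ of $a,b$, using $n^6$ random completions for each of the four values of $F_i$.
2. If $\hat a\le0$, set $(X_{ij},Y_{ij})\leftarrow(1,\text{coin})$.
3. If $\hat a>0\ge\hat b$, add $j$ to $N_i$ and set $(X_{ij},Y_{ij})\leftarrow(\text{coin},0)$.
4. If $\hat a,\hat b>0$:
   - with probability $\hat a/(\hat a+\hat b)$, add $j$ to $N_i$ and set $(X_{ij},Y_{ij})\leftarrow(\text{coin},A_{ij})$;
   - otherwise set $(X_{ij},Y_{ij})\leftarrow(A_{ij},\text{coin})$.

Whether $j$ joins $N_i$ is decided before $A_{ij}$ is read. In every case,
$$\begin{aligned} j\notin N_i&\ \Rightarrow\ X_{ij}\ge A_{ij}\text{ and }Y_{ij}\text{ is a coin},\\ j\in N_i&\ \Rightarrow\ Y_{ij}\le A_{ij}\text{ and }X_{ij}\text{ is a coin}.\end{aligned}\tag{1}$$

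## III. Main Results

### A. Sufficient Conditions

**Random graph model.** The communities and the probabilities $p_{ij}$ are unknown, and are fixed before the edges are drawn.

(A1) For some $0\le q<p\le1$, the edges are independent, with $p_{ij}\ge p$ if $C_i\cap C_j\neq\emptyset$ and $p_{ij}\le q$ otherwise.

**Overlap size and pure nodes.** These are the two quantities used in [1].

(A2) $|V_k\setminus V_l|\ge\beta$ for all $k\ne l$.

(A3) $|U_k|\ge\gamma$ for all $k$.

Since $U_k\subseteq V_k\setminus V_l$, condition (A3) implies (A2) with $\beta=\gamma$.

**Certificate.** Let $g$ map $[2\mu,\infty)$ to the positive integers. We say that $Cert$ has *profile* $g$ if the following hold for every split of the nodes.

(C1) It rejects a $P\times Q$ matrix of coins with probability at most $1/n$.

(C2) If it accepts $B$, then $|B(I,T)|\le \delta\, m\,g(m)/16$ whenever $m\ge2\mu$, $|I|=g(m)$ and $|T|\le m$.

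Its *cost* is $g_*=\sum_{t=1}^{t_0}g(2^t\mu)$, where $t_0=\lceil\log_2(n/\mu)\rceil$.

### B. Results

We say that $Recover$ *succeeds* if, with probability $1-O(1/n)$, it outputs exactly $V_1,\dots,V_K$ in some order.

**Theorem 1** *Assume (A1)–(A3), and let $Cert$ have cost $g_*$. If*
$$\mu\ge\frac{10\rho}{\delta}\qquad\text{and}\qquad\gamma\ge\max\Big(8g_*,\ \frac{64p\log n}{\delta^2}\Big),\tag{2}$$
*then $Recover$ succeeds. It uses $O(n^8)$ calls to $Cert$ and polynomial additional time.*

The next two theorems follow by choosing the certificate.

**Theorem 2** *There is an absolute constant $C$ such that, under (A1)–(A3), $Recover$ with a spectral certificate succeeds in polynomial time whenever*
$$\gamma\ge\frac{Cp\log n}{(p-q)^2},\qquad \beta\ge\frac{Cp\sqrt{np\log n}}{(p-q)^2},\qquad \beta\gamma\ge\frac{Cnp^2}{(p-q)^3}.$$

**Theorem 3** *Fix $q<p$. There is $C=C(p,q)$ such that, under (A1)–(A3) and for every integer $r\ge1$, $Recover$ with a moment certificate succeeds in time $n^{O(r)}$ whenever*
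$$\beta\ge C^r\sqrt{n\log n},\qquad \gamma\ge C\big(\log n+r^2(n/\beta)^{1/r}\big).$$

For the lower bound, identify a multilinear monomial in the variables $A_{ij}$ with the graph formed by its pairs. Call this graph *thin* if it has at most $\gamma$ nodes and every subgraph on $v$ nodes has at most $rv/5$ edges.

**Theorem 4** *Fix $q<p<1$, and put $\pi=(1+p)/2$ and $\lambda=\pi/(1-\pi)$. Let $\gamma$ and $r\ge1$ be integers with*
$$\log^2n\le\gamma\le n^{1/5},\qquad \beta\ge\sqrt n,\qquad 24\beta(\lambda\gamma)^r\le n.$$
*There is a random instance with $K=3$ that satisfies (A1)–(A3) with probability $1-o(1)$ and has the following properties. Let $\mathcal D_1$ be the law of its graph, and let $\mathcal D_0=G(n,\pi)$.*

*(a) An algorithm that recovers the communities with probability $1-o(1)$ yields, with polynomial overhead, a test between $\mathcal D_0$ and $\mathcal D_1$ with error $o(1)$.*

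*(b) Every linear combination $f$ of thin monomials satisfies*
$$|\mathbb E_{\mathcal D_1}f-\mathbb E_{\mathcal D_0}f|\le O(n^{-2/25})\sqrt{\mathrm{Var}_{\mathcal D_0}f}.$$
*This covers all polynomials of degree at most $2r^2/25$. It also covers all linear combinations of counts of graphs with at most $\gamma$ nodes and treewidth at most $r/5$.*

**Remark 1** *(Dense graphs.)* Fix $q<p<1$. Let $n^{1/2+\epsilon}\le\beta\le n^{1-\epsilon}$ and $\log^3n\le\gamma\le n^{1/5}$, and put $r^*=\log(n/\beta)/\log\gamma$.

- Theorem 3 applies with $r=\max(1,\lceil4r^*\rceil)$, because $C^r=n^{o(1)}$ and $r^2(n/\beta)^{1/r}\le\gamma^{11/12}$. The running time is $n^{O(1+r^*)}$. This does not use the upper bounds on $\beta$ and $\gamma$.
- Theorem 4 applies to every $r\le(1-o(1))r^*$. Dynamic programming over a pattern of treewidth $t$ takes time $n^{\Theta(t)}$ [19], so the two exponents have the same order.

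For polylogarithmic $\gamma$, recovery takes time $n^{O(\log n/\log\log n)}$, and polynomial tests need degree $\Omega((\log n/\log\log n)^2)$.

**Remark 2** *(Sparse graphs and unrestricted overlaps.)* Take $\beta=\gamma$ in Theorem 2, so that (A2) is automatic. The middle condition then implies the other two. If $q/p$ is bounded away from $1$, it reads $\gamma\ge C'\sqrt{n\log n/p}$. For $\gamma=\Theta(n)$, this allows $p$ to be a large constant times $(\log n)/n$.

**Remark 3** *(Scope of the lower bound.)* Theorem 4 is unconditional, but it concerns a restricted class of tests. Such bounds are standard evidence of hardness [6]. They do not prove it, and the heuristic has known exceptions [20]. The requirement that $\beta$ exceed roughly $\sqrt n$ is also expected. With $K=2$, the model includes $G(n,p)$ with a hidden empty $\beta\times\beta$ block, which is the planted biclique problem in the complement graph.

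### C. Performance Comparison

We know of no earlier polynomial-time guarantee under (A1) for general memberships, even with $\gamma=n^{0.99}$.

- The algorithms of [1] and [3]–[6] rely on the form of the matrix $(p_{ij})$. Here this matrix can have full rank, and pure nodes can have the largest degrees.
- For disjoint communities, [2] needs size of order $\sqrt{np(1-q)}/(p-q)$. When $q/p$ is bounded away from $1$, Remark 2 matches this within a factor $\sqrt{\log n}$ while allowing arbitrary overlaps.
- The algorithms of [8], [9] tolerate an adversary who sees the graph, which ours does not. They need $p=1$, together with either random memberships [8] or a random cut around the clique [9].
- The low-degree bound of [9] is $\Omega(1/\epsilon)$ for a hidden $n^{0.1}\times n^{1/2+\epsilon}$ biclique. Theorem 4 gives unbounded degree for $\gamma=n^{o(1)}$ even when the long side has $n^{0.99}$ nodes.

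## IV. A Hard Instance

We now construct the instance of Theorem 4. The freedom to raise probabilities above $p$ is used to make any $r$ pure nodes look independent to every other node.

Let $\varepsilon=6\beta/n$, so that $4\varepsilon(\lambda\gamma)^r\le1$. For $x\in\{\pm1\}^\gamma$, put
$$h(x)=1-\frac{\varepsilon}{1-\varepsilon}\sum_{1\le|I|\le r}(-\lambda)^{|I|}\prod_{i\in I}x_i .$$
The sum has absolute value at most $\sum_{s=1}^r(\lambda\gamma)^s/s!\le2(\lambda\gamma)^r$, and $\varepsilon/(1-\varepsilon)\le2\varepsilon$. Hence $h\ge0$, and $h$ is a probability density with respect to the uniform measure.

Choose disjoint sets $U_1,U_2,U_3$ of size $\gamma$ uniformly at random, to be the pure nodes. Every other node $j$ independently picks a uniform index $k(j)\in\{1,2,3\}$ and does the following.

- With probability $\varepsilon$, it joins the two communities other than $k(j)$. We set $p_{ij}=0$ for $i\in U_{k(j)}$.
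- Otherwise it joins all three communities and draws $x\in\{\pm1\}^{U_{k(j)}}$ from $h$. We set $p_{ij}=\pi+(1-\pi)x_i\in\{p,1\}$ for $i\in U_{k(j)}$.

Pairs of pure nodes from different communities get probability $0$. All remaining pairs get probability $\pi$.

Any two non-pure nodes share a community, so (A1) and (A3) hold. The number of non-pure nodes outside a given $V_l$ is binomial with mean $(2-o(1))\beta$, and these nodes lie in both other communities. So (A2) holds with probability $1-o(1)$.

The difficulty comes from the unequal probabilities. If the same communities are given probabilities exactly $p$ and $q$, and $\beta\ge n^{1/2+\epsilon}$, then with high probability the pure nodes are the $3\gamma$ nodes of lowest degree.

## V. Proofs

Until the end of the proof of Theorem 1 we assume (2). It implies $\rho\le\delta\mu/10\le np$, and hence $np\ge36\log n$. It also implies $\mu\ge1$ and $\gamma\ge256\log n$.

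We use Freedman's inequality [21] in the following form. Let $Z_1,\dots,Z_N$, with $N\le n$, be adapted $0/1$ variables whose conditional means $z_t$ are at most $p$. Then
$$\Pr\Big(\Big|\sum_t(Z_t-z_t)\Big|>\rho\Big)\le2\exp\Big(-\frac{\rho^2}{2np+2\rho/3}\Big)\le2n^{-12}.\tag{3}$$

Put $W_k=V_k\cap Q$. By Hoeffding's inequality, a set of $u\ge\gamma$ nodes has fewer than $u/4$ nodes in a given part with probability at most $e^{-u/72}\le n^{-3}$. So with probability $1-O(1/n)$, for all $k\neq l$,
$$|U_k\cap P_1|\ge\gamma/4,\qquad|U_k\cap P_2|\ge\gamma/4,\qquad |W_l\setminus W_k|\ge\beta/4\ge6\eta.\tag{4}$$
We fix a split that satisfies (4).

**Lemma 1** *For every input graph, with probability $1-O(1/n)$, $Cert$ accepts the final $X$ and $Y$, and all their rows are balanced.*

*Proof:* Consider the nonnegative potential
$$\Phi=c(X)+c(Y)+\sum_{i\text{ started}}\big(e_i(X)+e_i(Y)\big).$$
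Initially $\Phi\le2/n$, by (C1). When row $i$ starts, the row is empty and $\mathcal L_i$ is a fixed list of at most $n$ sets. By (3), starting the row adds at most $4n^{-11}$.

Before entry $(i,j)$ is filled, we have $F_i(X)=\theta F_i(X^1)+(1-\theta)F_i(X^0)$, and likewise for $Y$. The terms $e_u$ of finished rows no longer change. Filling the entry therefore changes $\Phi$ by exactly
$$a(X_{ij}-\theta)+b(\theta-Y_{ij}).$$

Replace $a,b$ in this expression by $\hat a,\hat b$, and take the expectation given the past and the estimates. In line 2 of Algorithm 2 the result is $\hat a(1-\theta)\le0$. In line 3 it is $\hat b\theta\le0$. In line 4 it is
$$\frac{\hat a}{\hat a+\hat b}\,\hat b\,(\theta-A_{ij})+\frac{\hat b}{\hat a+\hat b}\,\hat a\,(A_{ij}-\theta)=0,$$
whatever the value of $A_{ij}$.

The expected increase of $\Phi$ is thus at most $\mathbb E|\hat a-a|+\mathbb E|\hat b-b|$. This is at most $4n^{-3}$, since each value of $F_i$ is estimated by a mean of $n^6$ independent samples in $[0,2]$. There are at most $n^2$ entries, so $\mathbb E\Phi=O(1/n)$ at the end. At that point $\Phi$ is the number of failed tests, and Markov's inequality gives the claim. ∎

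The next lemma shows that wrong predictions bias $X$ upward and $Y$ downward.

**Lemma 2** *With probability $1-O(1/n)$, every $i\in P$ satisfies*
$$\delta|T\setminus N_i|\le X(i,T)+\rho\quad\text{for all }T=W_k\cap S\text{ with }k\in C_i,\ S\in\mathcal L_i,\tag{5}$$
$$\delta|T\cap N_i|\le-Y(i,T)+\rho\quad\text{for }T=Q\setminus\textstyle\bigcup_{k\in C_i}W_k.\tag{6}$$

*Proof:* Write $A_{ij}=\mathbf 1\{\xi_{ij}\le p_{ij}\}$, with the $\xi_{ij}$ independent and uniform on $[0,1]$. Since $P$ and $Q$ are disjoint, no pair of nodes is visited twice. Hence $\xi_{ij}$ is independent of the history up to and including the decision on whether $j\in N_i$. Each set $T$ above is determined before row $i$ starts.

For (5) and $j\in T$, let $Z_j=\mathbf 1\{\xi_{ij}\le p\}$ if $j\notin N_i$, and let $Z_j=X_{ij}$ otherwise. By (1) and $p_{ij}\ge p$, we have $Z_j\le X_{ij}$. Given the history and the decision, $Z_j$ has mean $\theta+\delta\mathbf 1\{j\notin N_i\}\le p$. So (3) gives (5).

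For (6), let $Z_j=\mathbf 1\{\xi_{ij}\le q\}$ if $j\in N_i$, and let $Z_j=Y_{ij}$ otherwise. Then $Z_j\ge Y_{ij}$, and its conditional mean is $\theta-\delta\mathbf 1\{j\in N_i\}$. So (3) gives (6).

A union bound over the $O(n^3)$ inequalities completes the proof. ∎

The next two lemmas are deterministic. They assume the conclusions of Lemmas 1 and 2.

**Lemma 3** *Let $m\ge2\mu$, and let $I\subseteq U_k\cap P$ have size $g(m)$. Suppose that a set $S$ with $|S\triangle W_k|\le m$ belongs to $\mathcal L_i$ for every $i\in I$. Then $|N_i\triangle W_k|\le m/2$ for some $i\in I$.*

*Proof:* Write $g=g(m)$. For $B\in\{X,Y\}$,
$$B(I,W_k)=B(I,S)+B(I,W_k\setminus S)-B(I,S\setminus W_k).$$
Balance bounds the first term and (C2) bounds the other two. Hence $|B(I,W_k)|\le g\rho+\delta mg/8$.

Sum (5) with $T=W_k$, and (6) with $T=Q\setminus W_k$, over $i\in I$. Using also $|Y(I,Q)|\le g\rho$, we get
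$$\delta\sum_{i\in I}|N_i\triangle W_k|\le X(I,W_k)+Y(I,W_k)-Y(I,Q)+2g\rho\le5g\rho+\frac{\delta mg}{4}.$$
The average of $|N_i\triangle W_k|$ over $I$ is therefore at most $5\rho/\delta+m/4\le\mu/2+m/4\le m/2$. ∎

**Lemma 4** *The predicted neighborhoods in $P_2$ have the following properties.*

*(a) If $i\in P_2$ and $k\in C_i$, then $|W_k\setminus N_i|\le\eta$.*

*(b) If $i\in P_2$ and $C_i=\emptyset$, then $|N_i|\le\eta$.*

*(c) For each $k$, at least $\gamma/8$ nodes $u\in U_k\cap P_2$ satisfy $|N_u\triangle W_k|\le\eta$. We call these nodes good.*

*Proof:* Fix $k$. Since $|U_k\cap P_1|\ge g_*$, we can form consecutive batches of $U_k\cap P_1$, in processing order, with sizes $g(2^{t_0}\mu),\dots,g(4\mu),g(2\mu)$.

The set $Q$ is in every list, and $|Q\triangle W_k|\le n\le2^{t_0}\mu$. Apply Lemma 3 to the batches in turn, starting from $S=Q$ and then using the set $N_i$ supplied by the previous batch. This produces a set $S_k$ with $|S_k\triangle W_k|\le\mu$ that lies in $\mathcal L_i$ for all $i\in P_2$.

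For (c), apply Lemma 3 with $S=S_k$ and $m=2\mu$. It shows that fewer than $g(2\mu)\le\gamma/8$ nodes $u\in U_k\cap P_2$ have $|N_u\triangle W_k|>\mu$. Since $\mu\le\eta$, claim (c) follows from (4).

For (a), take $T=W_k\cap S_k$. The entries of $X$ are nonnegative, so
$$X(i,T)=X(i,S_k)-X(i,S_k\setminus W_k)\le\rho+\theta\mu.$$
By (5) and $\theta+\delta=p$,
$$|W_k\setminus N_i|\le\mu+\frac{2\rho+\theta\mu}{\delta}\le\frac{p\mu}{\delta}+\frac\mu5\le\eta .$$

For (b), inequality (6) with $T=Q$ gives $|N_i|\le2\rho/\delta\le\eta$. ∎

### Proof of Theorem 1

*Proof:* We first control the votes. Let $U\subseteq U_k$ be a fixed set with $|U|\ge\gamma/8$, and let $j\notin U$. The probabilities between $j$ and $U$ are all at least $p$ if $j\in V_k$, and all at most $q$ otherwise. By the Chernoff bounds, $Vote(U)$ misclassifies $j$ with probability at most $e^{-\delta^2|U|/(2p)}\le n^{-4}$.

The sets $D(i)$ depend only on the edges between $P$ and $Q$ and on the algorithm's own randomness. They are therefore independent of the edges inside $P_2$. So with probability $1-O(1/n)$, both of the following hold.

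(V1) $Vote(D(i))\cap P_2=V_k\cap P_2$ whenever $D(i)\subseteq U_k$ and $|D(i)|\ge\gamma/8$.

(V2) $Vote(U_k\cap P_2)=V_k$ for every $k$.

Assume (V1), (V2) and the conclusions of Lemmas 1 and 2. By Lemma 4(a) and (4),
$$|N_u\setminus W_k|\ge5\eta\quad\text{whenever }u\in P_2\text{ lies in a community }l\ne k.\tag{7}$$
Together with Lemma 4(b), this shows that $R_0=\{i\in P_2:C_i\ne\emptyset\}$.

We claim that each pass of the loop sets $H=V_k\cap P_2$ for a new community $k$. Suppose this has been true so far. Then $R$ consists of the nodes of $R_0$ that lie in no community already found.

Let $i$ be the node chosen, and take any $k\in C_i$. Community $k$ has not been found, so its good nodes are still in $R$. By the choice of $i$, we have $|N_i|\le|W_k|+\eta$. Combining this with $|W_k\setminus N_i|\le\eta$ gives
$$|N_i\setminus W_k|\le2\eta.$$
A good node $u\in U_k$ satisfies
$$|N_u\setminus N_i|\le|N_u\setminus W_k|+|W_k\setminus N_i|\le2\eta.$$
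By (7), a node $u\in R_0\setminus U_k$ satisfies
$$|N_u\setminus N_i|\ge|N_u\setminus W_k|-|N_i\setminus W_k|\ge3\eta.$$
Thus $D(i)\subseteq U_k$ and $|D(i)|\ge\gamma/8$, and (V1) proves the claim.

The set $R$ is nonempty as long as some community has not been found. So the loop returns exactly the $K$ sets $V_k\cap P_2$. Line 5 then votes with the sets $U_k\cap P_2$, and its output is correct by (V2).

Each of the at most $n^2$ entries uses $4n^6$ calls to $Cert$. All other work is polynomial. ∎

### Proof of Theorem 2

*Proof:* We use [22, Theorem 5.2], which gives an absolute constant $C_0$ with the following property. If a graph on $n$ nodes has independent edges with probabilities at most $d/n$, where $d\ge\log n$, then its adjacency matrix is within $C_0\sqrt d$ of its mean in spectral norm with probability at least $1-1/n$.

Let $Cert$ accept $B$ if $\|B-\theta\mathbf 1\mathbf 1^{\top}\|\le C_0\sqrt{np}$. The cited bound, applied to the bipartite graph of coins with $d=np$, gives (C1).

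An accepted matrix satisfies $|B(I,T)|\le C_0\sqrt{np|I||T|}$. So (C2) holds with $g(m)=\lceil256C_0^2np/(\delta^2m)\rceil$. Summing the geometric series,
$$g_*\le t_0+\frac{256C_0^2np}{\delta^2\mu}=O\Big(\log n+\frac{np^2}{\delta^3\beta}\Big).$$
The first condition of (2) is $\beta\ge3000\,p\sqrt{np\log n}/\delta^2$. For large $C$, the hypotheses therefore imply (2), and Theorem 1 applies. ∎

### Proof of Theorem 3

*Proof:* Put $\sigma=\sqrt{(4r+2)n\log n}$. For each tuple $(i_1,\dots,i_{2r})\in P^{2r}$, with repetitions allowed, consider
$$\sum_{j\in Q}\prod_{s=1}^{2r}(B_{i_sj}-\theta).$$
Let $Cert$ accept if none of these sums exceeds its mean for a matrix of coins by more than $\sigma$. This takes time $n^{O(r)}$. For a matrix of coins, Hoeffding's inequality shows that each tuple fails with probability at most $e^{-\sigma^2/(2n)}=n^{-2r-1}$. This gives (C1).

Let $Z$ be a centered sum of $g$ coins. Integrating $\Pr(|Z|>x)\le2e^{-2x^2/g}$ gives $\mathbb EZ^{2r}\le2\,r!\,(g/2)^r\le(rg)^r$. If $B$ is accepted and $|I|=g$, then summing over the tuples in $I^{2r}$ gives
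$$\sum_{j\in Q}B(I,j)^{2r}\le n(rg)^r+g^{2r}\sigma .$$
By Hölder's inequality, for $|T|\le m$,
$$\Big(\frac{|B(I,T)|}{gm}\Big)^{2r}\le\frac nm\Big(\frac rg\Big)^r+\frac\sigma m .$$

Choose $g(m)=\lceil r(16/\delta)^2(2n/m)^{1/r}\rceil$. The first term is then at most $\frac12(\delta/16)^{2r}$. For large $C$, the hypothesis on $\beta$ gives $\mu\ge\sigma(16/\delta)^{2r}$, so the second term obeys the same bound when $m\ge2\mu$. This proves (C2).

Since $\sum_{t\ge1}2^{-t/r}\le2r$,
$$g_*\le t_0+2r^2(16/\delta)^2(2n/\mu)^{1/r}=O_{p,q}\big(\log n+r^2(n/\beta)^{1/r}\big).$$
So (2) holds for large $C$, and Theorem 1 applies. ∎

### Proof of Theorem 4

*Proof:* We use the instance of Section IV.

*(a)* Run the recovery algorithm and compute the pure sets of its output. Answer $\mathcal D_1$ if two of them have size $\gamma$ and no edge joins them. Under $\mathcal D_1$ this happens whenever recovery is correct. Under $\mathcal D_0$, two such disjoint sets exist with probability at most $n^{2\gamma}(1-\pi)^{\gamma^2}=o(1)$.

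*(b)* For a set $\alpha$ of pairs, let
$$\chi_\alpha=\prod_{e\in\alpha}\frac{A_e-\pi}{\sqrt{\pi(1-\pi)}}.$$
These functions are orthonormal under $\mathcal D_0$, and $|\chi_\alpha|\le\lambda^{|\alpha|/2}$. Subgraphs of thin graphs are thin, so $f$ lies in the span of the $\chi_\alpha$ with $\alpha$ thin. By the Cauchy–Schwarz inequality, it suffices to prove
$$\sum_{\alpha\ne\emptyset\text{ thin}}(\mathbb E_{\mathcal D_1}\chi_\alpha)^2=O(n^{-4/25}).\tag{8}$$

Condition on $U_1,U_2,U_3$. The edge variables then fall into independent groups of three kinds:

- a single pair of pure nodes;
- a single pair of non-pure nodes;
- all pairs joining one non-pure node $j$ to the pure nodes.

Consider a group of the third kind, and a set $I$ of pure nodes with $1\le|I|\le r$. Condition also on $k(j)=k$. If $I\not\subseteq U_k$, then $\prod_{i\in I}(A_{ij}-\pi)$ contains an independent factor of mean zero. If $I\subseteq U_k$, its mean is
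$$\varepsilon(-\pi)^{|I|}+(1-\varepsilon)(1-\pi)^{|I|}\Big(-\frac{\varepsilon}{1-\varepsilon}\Big)(-\lambda)^{|I|}=0,$$
because $(1-\pi)\lambda=\pi$. A pair $e$ of the second kind also has $\mathbb E(A_e-\pi)=0$.

It follows that the conditional mean of $\chi_\alpha$ vanishes unless the non-pure nodes of $\alpha$ are pairwise nonadjacent in $\alpha$ and all have degree greater than $r$. A thin graph $\alpha$ on $v$ nodes has at most $rv/5$ edges, so in that case at most $v/5$ of its nodes are non-pure.

Any $w$ given nodes are all pure with probability at most $(3\gamma/n)^w$. Hence
$$|\mathbb E_{\mathcal D_1}\chi_\alpha|\le\lambda^{|\alpha|/2}\,2^v(3\gamma/n)^{4v/5}.$$

On a fixed set of $v\le\gamma$ nodes,
$$\sum_{|\alpha|\le rv/5}\lambda^{|\alpha|}\le v^{rv/5}\Big(1+\frac\lambda v\Big)^{\binom v2}\le n^{v/5}e^{\lambda v/2},$$
where we used $v^r\le\gamma^r\le n$. There are at most $n^v$ such sets, and $\gamma/n\le n^{-4/5}$. The left side of (8) is therefore at most
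$$\sum_{v\ge2}\Big(36\,e^{\lambda/2}\,n^{1+\frac15-\frac{32}{25}}\Big)^v=O(n^{-4/25}).$$

It remains to check the two families named in the theorem. A graph with $e\le2r^2/25$ edges and $v$ nodes has $v\ge\sqrt{2e}$, so $e/v\le\sqrt{e/2}\le r/5$. The same holds for its subgraphs, and it has at most $2e\le r^2\le\log^2n\le\gamma$ non-isolated nodes. So it is thin. In a graph of treewidth at most $r/5$, every subgraph on $v$ nodes has at most $rv/5$ edges. So such a graph is thin when it has at most $\gamma$ nodes. ∎

## VI. Conclusion

Successive removal still works when $p$ and $q$ are only bounds, provided that degrees are replaced by the sizes of predicted neighborhoods. The price is paid in pure nodes. In dense graphs with $n^{1/2+\epsilon}\le\beta\le n^{1-\epsilon}$, having $n^{\Omega(1)}$ of them gives polynomial time. With polylogarithmically many, recovery remains possible, but tests of logarithmic degree fail.

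Three questions remain. The sampling in Algorithm 2 makes the exponent of the running time large, and an explicit potential might give a practical method. Theorem 2 loses powers of $p/(p-q)$ that may be avoidable. Finally, Lemma 2 needs the probabilities to be fixed in advance, and we do not know whether $n^c$ pure nodes suffice against a monotone adversary who sees the graph.
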